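# A short proof that speedrun routing is tractable in treewidth and in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In games such as Mega Man, the stages can be played in any order, and the weapon won in one stage saves time in later ones. Lafond (FUN 2018) called the search for the best order ROUTING. He proved that, given a tree decomposition of width $t$ of the dependency digraph, the problem can be solved in time $\mathcal{O}(2^{t(d+\log t)}(2^d+md)\cdot nt)$. Here $n$ is the number of stages, $m$ bounds the number of events in a stage, and $d$ bounds the in-degree.

We give a short, self-contained proof of this theorem, with the same assumptions and the same time bound. The algorithm repeats one operation, which absorbs a leaf of the decomposition into its neighbor. Its correctness rests on splicing two lists and needs no case analysis.

**2012 ACM Subject Classification** Theory of computation → Parameterized complexity and exact algorithms

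**Keywords and phrases** Speedrunning, treewidth, vertex orderings, variable elimination

## 1 Introduction

A speedrunner who may choose the order of the stages faces an optimization problem before the game even starts. Every stage awards a weapon, and every obstacle is passed with the best weapon collected so far. Lafond [8] formalized this as the ROUTING problem, a generalization of feedback arc set. He showed that it stays hard when only the treewidth, or only the degree, of the dependency digraph is bounded. His main technical result [8, Theorem 9] is a fixed-parameter algorithm for treewidth and in-degree combined. This is the theorem we reprove.

The original proof is a dynamic program on a nice tree decomposition. As in the feedback arc set algorithm of Bonamy et al. [3], a state orders the current bag. It also records which in-neighbors precede each stage of the bag. A table entry is an optimum over orderings of the stages processed so far *together with these in-neighbors*. Such orderings overlap outside the bag, so at introduce and join nodes they must be cut apart, recombined and checked again. This takes up most of the proof. Lafond also points out an easier algorithm, but its running time has the larger factor $(dt)!$.

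In this paper, we keep Lafond's states but read them differently. The set of earlier in-neighbors becomes a mere *label* on a stage, and we never ask whether the labels in a bag can be realized by an ordering of the stages they mention. Instead, labels are checked one arc at a time, in a bag that contains the arc. The objective is then a sum with one term per bag, and we only have to show that removing a leaf preserves the maximum of this sum. Nice decompositions, realizability tests and orderings of enlarged subtrees are no longer needed.

The ingredients have all appeared before. The closest work we know is that of Bousquet, El Sabeh, Mouawad and Nishimura [4], who use labeled orderings of bags for a feasibility problem in which the label of a vertex dictates what precedes and follows it. Philip and Vågset [10] use bag orderings with one bit per vertex for Morse matchings. Ordyniak and Szeider [9] learn Bayesian networks by storing a parent set for each bag vertex, along with a reachability relation. Their algorithm already implies that ROUTING is fixed-parameter tractable, although their stated bound gives the larger factor $2^{2d(t+1)}$. All three algorithms treat the node types of a nice decomposition separately.

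Our leaf removal is the classical elimination step of nonserial dynamic programming [1, 7, 11]. Our only lemma is the familiar amalgamation of linear orders, a case of the patchwork property that Dabrowski et al. [6] use for constraint satisfaction on bounded treewidth. Our contribution is the short proof obtained by combining these ideas. It does not rely on any of the cited results.

Section 2 recalls the problem, and Section 3 contains the algorithm and its proof.

## 2 Model and notation

A *game* is a set $V$ of $n$ *stages*, each consisting of at most $m$ *events*. An event is a function $e:V\to\mathbb{N}$, where $e(u)$ is the time that the weapon of stage $u$ saves on $e$. A player who enters stage $v$ after clearing the stages in $C$ saves

$$g_v(C)=\sum_{e\in v}\ \max_{u\in C}e(u),$$

where the maximum is $0$ if $C$ is empty.

The *dependency digraph* $D$ has vertex set $V$, and an arc $(u,v)$ whenever $u\ne v$ and $e(u)>0$ for some $e\in v$. Only the set $N^-(v)$ of in-neighbors of $v$ affects the time saved in $v$. Thus the *gain* of a linear ordering $\pi$ of $V$ is

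$$\sum_{v\in V}g_v\bigl(\{u\in N^-(v):u<_\pi v\}\bigr).$$

ROUTING asks for an ordering of maximum gain.

A *tree decomposition* of $D$ is a tree $T$ with a *bag* $B_x\subseteq V$ at each node $x$, subject to two conditions. Each arc has both ends in a common bag, and the nodes whose bags contain any given stage form a nonempty subtree. The *width* is at most $t$ if no bag has more than $t+1$ stages. We take $t\ge 1$, since all orderings are optimal when $D$ has no arcs.

As in [8], the running time is measured with $D$ and its decomposition already at hand. We allow any decomposition with $\mathcal{O}(nt)$ nodes, which covers the standard nice decompositions [5]. The events of $v$ are listed by their values on $N^-(v)$. Operations on time values and table addresses have unit cost, and logarithms are in base 2.

## 3 Routing

### Plans

A *plan* for a set $X\subseteq V$ is an ordering of $X$ in which each stage $v$ carries a *label* $P_v\subseteq N^-(v)$. The label may be any such subset, and may mention stages outside $X$. One can think of it as the set of useful weapons that the player claims to own on entering $v$. For $Y\subseteq X$, the restriction $p|Y$ of a plan $p$ is obtained by deleting the entries of the stages outside $Y$. The remaining labels are left unchanged.

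A plan for $X$ is *honest* if, for every arc $(u,v)$ with both ends in $X$,

$$u\in P_v\iff u\text{ precedes }v.$$

The following lemma concerns arbitrary plans, honest or not.

▶ **Lemma 1.** *Let $p$ be a plan for $X$ and $r$ a plan for $Y$, with the same restriction to $X\cap Y$. Then some plan for $X\cup Y$ restricts to both $p$ and $r$.*

**Proof.** Write $r=(R_0,s_1,R_1,\dots,s_k,R_k)$, where the $s_i$ are the entries from $X\cap Y$ and the $R_i$ are possibly empty runs of entries from $Y\setminus X$. Insert $R_0$ at the front of $p$, and each other $R_i$ directly after $s_i$. The result restricts to $p$ on $X$. It restricts to $r$ on $Y$, because the $s_i$ have the same order and labels in $p$ as in $r$. ◀

### The routing algorithm

Give each stage a *home*, which is any one node whose bag contains it. At each node $x$, create a table $f_x$ indexed by all the plans $r$ for $B_x$:

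$$
f_x(r)=\begin{cases}\displaystyle\sum_{v\text{ with home }x}g_v(P_v)&\text{if $r$ is honest},\\[2mm]-\infty&\text{otherwise},\end{cases}
$$

where $P_v$ is the label of $v$ in $r$. Then repeat the following operation until one node is left.

> **Absorb a leaf.** Take a leaf $x$ of $T$ with neighbor $y$, and put $S=B_x\cap B_y$. For each plan $q$ for $S$, compute
> $$h(q)=\max\{f_x(r): r\text{ is a plan for }B_x\text{ with }r|S=q\}.$$
> Add $h(p|S)$ to $f_y(p)$ for each plan $p$ for $B_y$, and delete $x$.

We show that the largest entry of the last table is the maximum gain.

▶ **Theorem 2** (Lafond [8, Theorem 9])**.** *Suppose that $D$ has in-degree at most $d$ and is given with a tree decomposition of width at most $t$, as in Section 2. Then ROUTING can be solved in time $\mathcal{O}(2^{t(d+\log t)}(2^d+md)\cdot nt)$.*

**Proof.** *Complexity.* Tabulating $g_v(P)$ for all $v\in V$ and $P\subseteq N^-(v)$ takes time $\mathcal{O}(n2^dmd)$, which is within the bound.

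A bag has at most $K=(t+1)!\,2^{d(t+1)}$ plans. We address a plan by the rank of its ordering and the bit masks of its labels, so that decoding it, restricting it or testing its honesty takes time $\mathcal{O}(t^2)$. Creating a table takes one pass over it. Absorbing a leaf takes one pass over $f_x$ to compute $h$, and one over $f_y$ to add it. There are therefore $\mathcal{O}(nt)$ passes, each of cost $\mathcal{O}(t^2K)$. Stirling's formula gives $t^2(t+1)!=\mathcal{O}(t^t)$, so their total cost is $\mathcal{O}(2^{t(d+\log t)}2^d\cdot nt)$.

*Correctness.* At any moment, let $U$ be the union of the remaining bags. For a plan $p$ for $U$, let

$$F(p)=\sum_{z\in V(T)}f_z(p|B_z).$$

We claim that $\max F$ always equals the maximum gain. When one node is left, $F$ is its table, so this claim suffices.

Initially $U=V$. Every arc lies in a bag, so a plan for $V$ is honest exactly when its restrictions to all bags are honest. Hence $F(p)=\sum_v g_v(P_v)$ if $p$ is honest, and $F(p)=-\infty$ otherwise. Each ordering $\pi$ of $V$ has exactly one honest labeling, namely $P_v=\{u\in N^-(v):u<_\pi v\}$, and its value under $F$ is the gain of $\pi$. So the claim holds at the start.

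Now absorb a leaf $x$, and let $U'$ and $F'$ be the new union and sum. A stage that lies in $B_x$ and in another bag also lies in $B_y$, so $U'\cap B_x=S$. Fix a plan $p'$ for $U'$, and let $p$ range over the plans for $U$ with $p|U'=p'$. The terms of $F(p)$ with $z\ne x$ do not vary. By Lemma 1, $p|B_x$ ranges over exactly the plans $r$ for $B_x$ with $r|S=p'|S$. Therefore

$$\max_{p\,:\,p|U'=p'}F(p)\;=\;h(p'|S)+\sum_{z\ne x}f_z(p'|B_z)\;=\;F'(p'),\tag{1}$$

where the $f_z$ are the tables before the operation. Maximizing over $p'$ gives $\max F=\max F'$, which proves the claim.

To output an optimal ordering, store with each $h(q)$ a plan $r$ that attains it. Start from a best plan for the last bag, and restore the leaves in reverse order. At each step, use Lemma 1 to splice into the current plan $p'$ the plan stored for $p'|S$. By (1), the result remains optimal. Since $p'|S$ can be read from the plan already chosen for $B_y$, a step takes time $\mathcal{O}(t^2)$ on a linked list. ◀

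## 4 Conclusion

The proof is short because it tolerates impossible states. Suppose, for instance, that $v$ and $w$ are nonadjacent and have a common in-neighbor $u$. The plan $((v,\{u\}),(w,\emptyset))$ is honest, although it claims that $u<v<w<u$. We need no separate test to discard it, since every extension to $V$ fails the check on $(u,v)$ or on $(u,w)$.

The formula for $g_v$ was used only to tabulate it. Given a tree decomposition, the same algorithm therefore maximizes any sum of tabulated scores in which each stage is scored by the set of its earlier in-neighbors. This includes games in which a shortcut requires several weapons at once. The algorithm also solves the minimization version MIN-ROUTING-LOSS of [8] exactly, since that problem has the same optimal orderings as ROUTING.
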